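\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\ratl}{rATL\xspace}
\newcommand{\ratlstar}{rATL$^*$\xspace}
\newcommand{\atlstar}{ATL$^*$\xspace}
\newcommand{\ptime}{\textsc{PTime}\xspace}
\newcommand{\exptime}{\textsc{ExpTime}\xspace}
\newcommand{\twoexptime}{\textsc{2ExpTime}\xspace}
\newcommand{\B}{\mathbb{B}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Ac}{\mathit{Ac}}
\newcommand{\out}{\mathit{out}}
\newcommand{\struct}{\mathcal{S}}
\newcommand{\arena}{\mathcal{G}}
\newcommand{\can}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\dual}[1]{[\![#1]\!]}
\newcommand{\Next}{\mathord{\odot}}
\newcommand{\Event}{\mathord{\ooalign{$\Diamond$\cr\hidewidth$\cdot$\hidewidth\cr}}}
\newcommand{\Always}{\mathord{\boxdot}}
\newcommand{\Glob}{\mathsf{G}\,}

\title{An Elementary Proof of the Complexity of Robust Alternating-Time Temporal Logic}
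\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Proof of the Complexity of Robust ATL}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The logics \ratl and \ratlstar are five-valued versions of ATL and \atlstar with the temporal operators next, eventually, and always. Murano, Neider, and Zimmermann proved that model-checking and satisfiability are \ptime-complete and \exptime-complete, respectively, for \ratl, and that both are \twoexptime-complete for \ratlstar. Their proof calls on decision procedures for the alternating $\mu$-calculus and for \atlstar. We give one short argument for all four upper bounds. It works directly with the five truth values, and the only result it imports is the classical solution of Muller games. Its core is a game whose finite-state winning strategies are themselves models of the formula. The lower bounds follow by short reductions from known hard problems.
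\end{abstract}

\section{Introduction}

Alternating-time temporal logic (ATL) and its extension \atlstar~\cite{AHK} are standard languages for stating what a coalition of agents can enforce. Being two-valued, they do not distinguish a goal that is narrowly missed from one that fails entirely. Murano, Neider, and Zimmermann~\cite{MNZ} addressed this by combining the strategy quantifiers with the five-valued robust semantics of Tabuada and Neider~\cite{TN}. Their main result is that the resulting logics, \ratl and \ratlstar, have the same model-checking and satisfiability complexity as ATL and \atlstar.

Their upper bounds come from three separate arguments. Model-checking \ratl is reduced, case by case, to five kinds of games. Satisfiability for \ratl is reduced to that of the alternating $\mu$-calculus, which was settled in~\cite{SF}. Both problems for \ratlstar are reduced to those for \atlstar~\cite{AHK,Schewe}. The reductions are brief, but the last two leave most of the work to decision procedures based on automata over infinite trees.

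\paragraph{Our Contribution.}
We prove the whole result, for the logics as defined in~\cite{MNZ} (that is, without until and release), by one argument. It uses no translation into a two-valued logic, no fixed-point calculus, no tree automata, and no determinization of B\"uchi automata. There are two steps.

First, the value of a path formula depends only on a finite summary of a long prefix and on which short factors of the path recur. Games with robust objectives are therefore Muller games. This settles model-checking.

Second, a strategic formula denotes the value of a zero-sum game, so it is certified by one strategy for each side. When we are free to build the model, we can fix these strategies in advance: \emph{announce what you want to enforce, then stay silent}. What remains is to choose the labels of the states, and this is again a game with a robust objective. This settles satisfiability.

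The two logics are treated together. They differ only in the size of their path formulas, which enters when the running time is estimated.

\paragraph{Related work.}
Several ingredients have close precedents. The automaton of Lemma~\ref{lem:automaton} adapts the construction of K\v{r}et\'{\i}nsk\'y and Esparza~\cite{KE} for the eventually/always fragment of LTL. We add the next operator and the five values, whose one-step unfolding goes back to~\cite{TN}. Evaluating a strategy quantifier by a turn-based game is the standard method~\cite{AHK}, also used in~\cite{MNZ}.

The idea of reserving actions for starting and continuing a witness strategy comes from the explicit models of Schewe~\cite{Schewe}, who recognizes such models by tree automata. Bloem, Schewe, and Khalimov~\cite{BSK} make witnesses explicit in order to reduce CTL$^*$ synthesis to LTL synthesis. Friedmann, Latte, and Lange~\cite{FLL} give a common game framework for the satisfiability of CTL$^*$ and its fragments. What we add is a symmetric form of Schewe's idea. Both quantifiers and all truth values are covered by a pair of robust implications, and witnesses can be combined because the sets of agents pursuing them are disjoint. In this form the construction has a direct correctness proof, and it also yields the single-exponential bound for \ratl.

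\section{Preliminaries}

For an infinite word $w=w_0w_1\cdots$ we write $w_{\ge i}$ for $w_iw_{i+1}\cdots$.

A \emph{concurrent game structure} $\struct=(\St,\Ag,\Ac,\delta,\ell)$ has finite sets of states, agents, and actions, a transition function $\delta\colon\St\times\Ac^{\Ag}\to\St$, and a map $\ell$ that gives each state a set of propositions. Elements of $\Ac^{\Ag}$ are \emph{action vectors}. A \emph{path} is a sequence $s_0s_1\cdots$ with $s_{i+1}=\delta(s_i,v_i)$ for some action vectors $v_i$. A \emph{joint strategy} $F$ of $A\subseteq\Ag$ consists of a map $f_a\colon\St^+\to\Ac$ for each $a\in A$. The set $\out(s,F)$ contains the paths from $s$ for which the $v_i$ can be chosen with $v_i(a)=f_a(s_0\cdots s_i)$ for all $a\in A$ and all $i$.

In decision problems, propositions and agents are part of the input, and $\delta$ is given as a table.

\section{rATL and rATL*}

We recall the definitions of~\cite{MNZ}. The state formulas $\varphi$ and path formulas $\Phi$ of \ratlstar are
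\begin{align*}
\varphi &::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\varphi\to\varphi\mid\can{A}\Phi\mid\dual{A}\Phi,\\
\Phi &::= \varphi\mid\neg\Phi\mid\Phi\vee\Phi\mid\Phi\wedge\Phi\mid\Phi\to\Phi\mid\Next\Phi\mid\Event\Phi\mid\Always\Phi.
\end{align*}
In \ratl, the only path formulas are $\Next\varphi$, $\Event\varphi$, and $\Always\varphi$. We call $\can{A}\Phi$ and $\dual{A}\Phi$ \emph{strategic} formulas.

The truth values are the bit strings $0000$, $0001$, $0011$, $0111$, $1111$. We identify each with its number of ones and write $\B=\{0,\dots,4\}$. The value $V(s,p)$ is $4$ if $p\in\ell(s)$ and $0$ otherwise. The connectives $\vee$ and $\wedge$ denote maximum and minimum, and
\[
\neg x=\begin{cases}0&\text{if }x=4,\\4&\text{otherwise,}\end{cases}
\qquad\qquad
x\to y=\begin{cases}4&\text{if }x\le y,\\y&\text{otherwise.}\end{cases}
\]
On a path, a state formula takes its value at the first state. For a path $\pi$, put $x_i=V(\pi_{\ge i},\Phi)$.\footnote{The \ratlstar clauses in~\cite{MNZ} write $\pi[i]$ here. Since $\Phi$ is a path formula, the suffix is meant.} Then $V(\pi,\Next\Phi)=x_1$ and $V(\pi,\Event\Phi)=\max_i x_i$. The four bits of $V(\pi,\Always\Phi)$ say, from left to right, whether
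\[
\text{all }x_i\ge4,\quad\text{almost all }x_i\ge3,\quad\text{infinitely many }x_i\ge2,\quad\text{some }x_i\ge1.
\]
Finally, with $F$ ranging over the joint strategies of $A$ and $\pi$ over $\out(s,F)$,
\[
V(s,\can{A}\Phi)=\max_F\min_\pi V(\pi,\Phi),\qquad
V(s,\dual{A}\Phi)=\min_F\max_\pi V(\pi,\Phi).
\]

We say that a formula \emph{holds} if its value is $4$. Thus $\Phi\to\Psi$ holds exactly when the value of $\Phi$ is at most that of $\Psi$. We abbreviate $\neg\Event\neg\Phi$ by $\Glob\Phi$. This formula holds if $\Phi$ holds on every suffix, and has value $0$ otherwise.

The \emph{model-checking problem} asks whether $V(s,\varphi)\ge t$ for given $\struct$, $s$, $\varphi$, and $t\in\B$. The \emph{satisfiability problem} asks, for given $\varphi$ and $t$, whether such $\struct$ and $s$ exist. Our aim is the following result.

\begin{theorem}[Murano, Neider, and Zimmermann~\cite{MNZ}]\label{thm:main}
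For \ratl, model-checking is \ptime-complete and satisfiability is \exptime-complete. For \ratlstar, both problems are \twoexptime-complete.
\end{theorem}

A state formula has \emph{width at most $k$}, where $k\ge1$, if the path formula of each strategic subformula has at most $k$ nodes in its syntax tree, with its maximal state subformulas counted as leaves. Every \ratl formula has width at most $2$, and every \ratlstar formula has width at most its length.

\subsection{Model-Checking}

\begin{theorem}\label{thm:mc}
For inputs of length $n$ whose formula has width at most $k$, model-checking is decidable in time $n^{2^{O(k^2)}}$.
\end{theorem}

We first introduce the games used here and in the next subsection. An \emph{arena} has finitely many positions, one of them initial. At a position $q$, Player~1 picks a move $x$ from a finite nonempty set that depends on $q$. Player~2 then picks a reply $y$ from a finite nonempty set that depends on $q$ and $x$. The \emph{round} $(q,x,y)$ determines the next position. The \emph{size} of the arena is the number of possible rounds, and a \emph{play} is an infinite sequence of consecutive rounds from the initial position.

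Strategies may depend on the entire history. A strategy of Player~1 is \emph{finite-state} if her move is a function of the state of a deterministic finite automaton that reads the past rounds. A game is \emph{determined} if one of the players has a winning strategy.

The upper bounds rely on one classical result, the solution of Muller games.

\begin{proposition}[\cite{McNaughton,Zielonka}]\label{prop:muller}
Let each round of an arena of size $N$ carry a subset of a set of $r\ge1$ colors. Let the winner of a play be given, by a table, as a function of the set of colors seen infinitely often. Then the game is determined, Player~1 has a finite-state winning strategy if she wins, and the winner can be computed in time $(2Nr)^{O(r)}$.
\end{proposition}

For this form, with sets of colors, apply \cite[Sect.~3]{HLP} to the graph with vertices $q$, $(q,x)$, and $(q,x,y)$.

A \emph{linear formula} over a finite alphabet $\Sigma$ is built with the connectives and temporal operators above from \emph{atoms}, which are maps $\Sigma\to\B$. It is evaluated on words in $\Sigma^\omega$, an atom being applied to the first letter. Constants are special atoms. The \emph{size} $|\Psi|$ of a linear formula $\Psi$ is the number of nodes in its syntax tree.

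\begin{lemma}\label{lem:automaton}
Let $\Psi$ be a linear formula of size at most $k$, and let $r=5^{k^2+k+1}$. There is a deterministic automaton with at most $2^r$ states, emitting a subset of $r$ colors at each step, such that $V(w,\Psi)$ is a function of the set of colors emitted infinitely often on $w$. The automaton and this function can be computed in time polynomial in $|\Sigma|$ and $2^r$.
\end{lemma}

\begin{proof}
Only the values of the atoms matter, so we may assume $|\Sigma|\le5^k$. A \emph{type} is a map from the subformulas of $\Psi$ to $\B$. Given $w$, let $\tau_i$ be the type $\Theta\mapsto V(w_{\ge i},\Theta)$, let $u_i=w_i\cdots w_{i+k-1}$ be the \emph{window} at $i$, and let $I$ be the set of windows that occur infinitely often. There are functions $g$ and $f$, independent of $w$, such that
\begin{align}
\tau_i&=g(w_i,\tau_{i+1})&&\text{for all }i,\label{eq:step}\\
\tau_i&=f(I,u_i)&&\text{for all sufficiently large }i.\label{eq:tail}
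\end{align}

For \eqref{eq:step}, compute $\tau_i$ from smaller to larger subformulas. Atoms, connectives, and $\Next$ are immediate, and $\tau_i(\Event\Theta)=\max(\tau_i(\Theta),\tau_{i+1}(\Event\Theta))$. To obtain $\tau_i(\Always\Theta)$ from $\tau_{i+1}(\Always\Theta)$, clear the first bit if $\tau_i(\Theta)<4$ and set the last bit if $\tau_i(\Theta)>0$.

For \eqref{eq:tail}, we give by induction a rule that computes $\tau_i(\Theta)$, for large $i$, from $I$ and the first $|\Theta|$ letters of $u_i$. Atoms and connectives are immediate. For $\Next\Theta$, drop one letter and apply the rule for $\Theta$. For $\Event\Theta$ and $\Always\Theta$, apply the rule for $\Theta$ to every window in $I$. If $i$ is large, this gives exactly the set $\{\tau_j(\Theta)\mid j\ge i\}$, and each value in the set is taken infinitely often. Its minimum therefore determines the first two bits of $\tau_i(\Always\Theta)$. Its maximum determines the last two bits and equals $\tau_i(\Event\Theta)$.

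Now define maps $h_i$ from types to $\B$ by
\[
h_0(\tau)=\tau(\Psi),\qquad h_{i+1}(\tau)=h_i(g(w_i,\tau)).
\]
By \eqref{eq:step}, $h_i(\tau_i)=V(w,\Psi)$ for all $i$. The automaton begins by storing $k-1$ letters. From then on, when it reads the last letter of $u_i$, it enters the state $(h_i,u_i)$ and emits the colors $(u_i,\tau,h_i(\tau))$ for all types $\tau$. There are at most $r$ colors and at most $2\cdot5^{5^k}\cdot5^{k^2}\le2^r$ states.

Let $J$ be the set of colors emitted infinitely often. Their first components form $I$. Take any $u\in I$. Then $J$ contains a color $(u,f(I,u),b)$. Any such color is emitted for arbitrarily large $i$ with $u_i=u$, so \eqref{eq:tail} gives $b=h_i(\tau_i)=V(w,\Psi)$. Thus $J$ determines the value. The time bound follows because $g$ and $f$ can be evaluated in time polynomial in $r$.\qed
\end{proof}

\begin{lemma}\label{lem:games}
Consider an arena of size $N$ and $m\ge1$ linear formulas of size at most $k$ over its rounds. Let Player~1 win the plays on which all these formulas hold. Then the game is determined, Player~1 has a finite-state winning strategy if she wins, and the winner can be computed in time $(2N)^{m^2\cdot2^{O(k^2)}}$.
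\end{lemma}

\begin{proof}
Add to the positions the states of the $m$ automata from Lemma~\ref{lem:automaton}, using disjoint sets of colors. The automata are deterministic, so the players have the same choices as before. With $r=m\cdot5^{k^2+k+1}$, the new arena has size at most $N2^r$ and uses at most $r$ colors. Proposition~\ref{prop:muller} solves it in time $(2N)^{O(r^2)}$. A finite-state strategy transfers to the original arena by keeping the automata in its memory.\qed
\end{proof}

For a structure $\struct$, a state $s$, and $A\subseteq\Ag$, let $\arena(s,A)$ be the following arena. Its positions are the states, and $s$ is initial. At a state $q$, Player~1, the \emph{coalition}, picks $\alpha\in\Ac^A$. Player~2, the \emph{opponent}, picks the next position from $\{\delta(q,v)\mid v|_A=\alpha\}$. The positions of a play form a path of $\struct$, its \emph{outcome}.

A coalition that follows a strategy can recompute its earlier moves from the visited states. Hence its strategies in $\arena(s,A)$ have the same sets of outcomes as the joint strategies of $A$. We regard a path formula $\Phi$ as a linear formula over the rounds, by reading each maximal state subformula $\psi$ as the atom $(q,x,y)\mapsto V(q,\psi)$.

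\begin{proof}[of Theorem~\ref{thm:mc}]
We compute the values of all state subformulas at all states, from smaller to larger formulas. Only strategic formulas need work. By definition, $V(s,\can{A}\Phi)$ is the largest $b$ for which the coalition wins in $\arena(s,A)$ with the objective $b\to\Phi$. Likewise, $V(s,\dual{A}\Phi)$ is the smallest $b$ for which it wins with the objective $\Phi\to b$. This makes $O(n^2)$ games of size at most $n$, each with one formula of size at most $k+2$. Lemma~\ref{lem:games} gives the bound.\qed
\end{proof}

\subsection{Satisfiability}

\begin{theorem}\label{thm:sat}
For formulas of length $n$ and width at most $k$, satisfiability is decidable in time $2^{n^{O(1)}\cdot2^{O(k^2)}}$.
\end{theorem}

The starting point is that the value of a strategic formula is certified by one strategy for each side.

\begin{lemma}\label{lem:value}
We have $V(s,\can{A}\Phi)=b$ if and only if, in $\arena(s,A)$, the coalition can ensure that $\Phi$ has value at least $b$ and the opponent can ensure that it has value at most $b$. The same is true for $\dual{A}\Phi$ with ``at least'' and ``at most'' exchanged.
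\end{lemma}

\begin{proof}
By definition, $V(s,\can{A}\Phi)=b$ means that the coalition can ensure a value of at least $b$, but cannot ensure a value above $b$. The latter objective is $\neg(\Phi\to b)$, so its game is determined by Lemma~\ref{lem:games}. For $\dual{A}\Phi$, reverse the inequalities and use $\neg(b\to\Phi)$.\qed
\end{proof}

Fix an input $\varphi$, $t$. Let $D$ consist of the agents that occur in $\varphi$ and one new agent $e$. Each strategic subformula $\theta$ of $\varphi$, with coalition $A$ and path formula $\Phi$, gives rise to two \emph{claims},
\[
\theta\to\Phi\qquad\text{and}\qquad\Phi\to\theta.
\]
If $\theta=\can{A}\Phi$, the coalition \emph{owns} the first claim and the opponent owns the second. If $\theta=\dual{A}\Phi$, it is the other way round. By Lemma~\ref{lem:value}, from any state of any structure, the owner of a claim can make it hold. The \emph{team} of the coalition's claim is $A$, and the team of the opponent's claim is $D\setminus A$. Let $C$ be the set of all claims.

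A \emph{label} is a map $\lambda$ from the state subformulas of $\varphi$ to $\B$ that respects the connectives and sends propositions to $0$ or $4$. Its values on strategic formulas are unconstrained. We evaluate a claim on a sequence of labels by reading the values of $\theta$ and of the maximal state subformulas of $\Phi$ off the labels.

The \emph{announcement game} has a single position. In round $i$, Player~1 picks a label $\lambda_i$, and Player~2 replies with a vector $v_i\colon D\to C\cup\{*\}$. Agent $a$ \emph{announces} $c$ if $v_i(a)=c$, and is \emph{silent} if $v_i(a)=*$. A claim is \emph{tested at $i$} if all members of its team announce it in round $i$ and are silent in all later rounds. In particular, a claim with an empty team is tested at every $i$. Player~1 wins if
\begin{itemize}
\item $\lambda_0(\varphi)\ge t$, and
\item for every $i$, every claim tested at $i$ holds on $\lambda_i\lambda_{i+1}\cdots$.
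\end{itemize}

\begin{example}
Let $\varphi=\can{\{a\}}\Always p$. By choosing $\lambda_i(\varphi)=3$, Player~1 makes two promises. If $a$ now announces $\varphi\to\Always p$ and then stays silent, $p$ will be true almost always. If $e$ does the same with $\Always p\to\varphi$, then $p$ will be false in some round $j\ge i$.
\end{example}

\begin{lemma}\label{lem:announce}
Player~1 wins the announcement game if and only if $V(s,\varphi)\ge t$ for some state $s$ of some concurrent game structure.
\end{lemma}

\begin{proof}
\emph{From a strategy to a model.}
The winning condition is expressed by linear formulas, namely $t\to\varphi$ with $\varphi$ as an atom, and
\begin{equation}\label{eq:win}
\Glob\bigl((\mathit{announce}_c\wedge\Next\Glob\mathit{silent}_c)\to c\bigr)\qquad\text{for }c\in C.
\end{equation}
Here $\mathit{announce}_c$ and $\mathit{silent}_c$ are atoms with values in $\{0,4\}$. They say that the whole team of $c$ announces $c$, respectively is silent, in the current round.

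If Player~1 wins, Lemma~\ref{lem:games} thus gives her a finite-state winning strategy. It consists of finitely many states, all reachable from an initial state $s_0$, a label $\lambda^s$ to be played in each state $s$, and a successor $\delta(s,v)$ for each reply $v$. This is a concurrent game structure with agents $D$ and actions $C\cup\{*\}$, once we put $\ell(s)=\{p\mid\lambda^s(p)=4\}$. We show by induction on state subformulas $\psi$ that $V(s,\psi)=\lambda^s(\psi)$ for all $s$. This gives $V(s_0,\varphi)\ge t$.

Propositions and connectives are immediate. Let $\theta$ be strategic, with coalition $A$ and path formula $\Phi$, and let $c$ be either of its claims. The owner of $c$ has the following strategy in $\arena(s,A)$: let the team announce $c$ and then stay silent. For the opponent, this means completing the coalition's move by these actions and choosing the resulting successor.

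Take any outcome $\pi$ of this strategy, together with action vectors that generate it and in which the team acts as described. Put in front of them a sequence of vectors leading from $s_0$ to $s$, say of length $i$. Against these replies, Player~1's strategy produces a play in which $c$ is tested at $i$. So $c$ holds on the labels along $\pi$. By induction, $\Phi$ has the same value on these labels as on $\pi$. Hence the owner of $\theta\to\Phi$ can ensure that $\Phi$ has value at least $\lambda^s(\theta)$, and the owner of $\Phi\to\theta$ can ensure that it has value at most $\lambda^s(\theta)$. Lemma~\ref{lem:value} yields $V(s,\theta)=\lambda^s(\theta)$.

\smallskip
\emph{From a model to a strategy.}
Let $V(s_0,\varphi)\ge t$ in $\struct$. For each claim $c$ and state $s$, use Lemma~\ref{lem:value} to fix a strategy $\sigma_{c,s}$ with which the owner of $c$ makes it hold from $s$. Player~1 builds a path $s_0s_1\cdots$ of $\struct$ and plays the true values $\lambda_i=V(s_i,\cdot)$. We describe how she chooses $s_{i+1}$ after seeing $v_i$.

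Call a pair $(c,j)$ with $j\le i$ \emph{active} if all members of the team of $c$ announced $c$ in round $j$ and were silent in rounds $j+1,\dots,i$. For each active pair, Player~1 keeps a partial play that follows $\sigma_{c,s_j}$ and visits $s_j\cdots s_i$. For $j=i$ this play has no rounds yet. She must extend all these plays by a common successor.

An agent has at most one most recent announcement, so \emph{distinct active pairs have disjoint teams}. The moves prescribed by the strategies of the active coalition claims therefore extend to a single action vector $z$ of $\struct$. Moreover, at most one active pair has an opponent claim, because the team of every such claim contains $e$.
\begin{itemize}
\item If there is no such pair, let $s_{i+1}=\delta(s_i,z)$.
\item If there is one, with team $D\setminus A$, let $s_{i+1}$ be the reply of its strategy to the move $z|_A$. Then $s_{i+1}=\delta(s_i,z')$ for some $z'$ that agrees with $z$ on $A$. All other active teams are disjoint from $D\setminus A$ and so lie in $A$. Hence $z'$ still extends their prescribed moves.
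\end{itemize}
In both cases, every play she keeps extends to $s_{i+1}$ in accordance with its strategy.

If $c$ is tested at $j$, then $(c,j)$ stays active forever. So $s_js_{j+1}\cdots$ is an outcome of $\sigma_{c,s_j}$, and $c$ holds on it. The labels are the true values, so $c$ holds on $\lambda_j\lambda_{j+1}\cdots$. As also $\lambda_0(\varphi)\ge t$, Player~1 wins.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sat}]
The announcement game has size at most $5^n(2n+1)^{n+1}$. By \eqref{eq:win}, its winning condition consists of at most $2n+1$ linear formulas of size $k+O(1)$. Apply Lemmas~\ref{lem:games} and~\ref{lem:announce}.\qed
\end{proof}

\begin{remark}
As in~\cite{MNZ}, a model may have agents that $\varphi$ does not mention. The bound also holds if the input prescribes the exact, nonempty set $\Ag$ of agents, with $n$ the length of the whole input. Take $D=\Ag\cup\{e\}$, and give the opponent claims with $A=\Ag$ the empty team. These claims hold on every path of a model, since the opponent has no choice in $\arena(s,\Ag)$. So the second half of the proof of Lemma~\ref{lem:announce} can ignore them. In the first half, remove $e$ by the voting device familiar from ATL satisfiability (see, e.g.,~\cite{WLWW}): every agent also picks a residue modulo $|C|+1$, and the sum names the action of $e$. If $A\ne\Ag$, the opponent moves second and can choose this sum freely. If $A=\Ag$, the opponent's claim is tested in every round. The rest of the proof is unchanged.
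\end{remark}

\subsection{Lower Bounds}

As in~\cite{MNZ}, hardness is inherited from two-valued problems. We use the following facts. All game graphs in them are finite and turn-based, and every vertex has a successor.
\begin{enumerate}
\item Deciding whether Player~1 can force a visit to a given set of vertices in a game graph is \ptime-hard~\cite{Immerman}.
\item Satisfiability of CTL formulas built from Boolean connectives, $\mathsf{AX}$, and $\mathsf{AG}$ is \exptime-hard (\cite{FL}; see \cite[Sect.~3.5]{Lueck}). Satisfiable CTL formulas have finite models~\cite{EH}.
\item Deciding whether Player~1 wins on a labeled game graph, with an LTL objective whose only temporal operators are eventually and always, is \twoexptime-hard~\cite{ALM}.
\end{enumerate}

\begin{proof}[of Theorem~\ref{thm:main}]
The upper bounds are Theorems~\ref{thm:mc} and~\ref{thm:sat}, with $k=2$ for \ratl and $k=n$ for \ratlstar.

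For the lower bounds, take $t=4$. Formulas without $\Always$ take only the values $0$ and $4$ and have their classical meaning. In particular, $\mathsf{G}$ is the classical always operator, and $\can{\emptyset}$ and $\dual{\emptyset}$ are the universal and existential path quantifiers. A game graph becomes a two-agent structure of polynomial size if the owner of a vertex names the successor, with a default for illegal names. In the same way, a finite Kripke structure becomes a one-agent structure.

Facts~1 and~3 now give the two model-checking bounds, by the formulas $\can{\{1\}}\Event p$ and $\can{\{1\}}\Psi$. Here $p$ marks the target set, and $\Psi$ is the objective written with $\Event$ and $\mathsf{G}$. Fact~2 gives the bound for \ratl satisfiability: replace $\mathsf{AX}\,\psi$ by $\can{\emptyset}\Next\psi$ and $\mathsf{AG}\,\psi$ by $\neg\dual{\emptyset}\Event\neg\psi$.

For \ratlstar satisfiability, take a game as in Fact~3, with initial vertex $q_0$, objective $\Psi$, and edge set $E$. Let $E_2$ be the set of edges leaving vertices of Player~2. Introduce a new proposition for each vertex. Let $\chi_q$ say that, of the new propositions, exactly the one for $q$ is true, and that the propositions of $\Psi$ are as at $q$. Consider
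\[
\chi_{q_0}\wedge\can{\emptyset}\Bigl(\Psi\wedge
\Glob\bigwedge_{q}\bigl(\chi_q\to\Next\!\!\bigvee_{(q,q')\in E}\!\!\chi_{q'}\bigr)\wedge
\Glob\!\!\bigwedge_{(q,q')\in E_2}\!\!\bigl(\chi_q\to\dual{\emptyset}\Next\chi_{q'}\bigr)\Bigr).
\]
If Player~1 wins, she has a finite-state winning strategy by Lemma~\ref{lem:games}, and its product with the graph is a model. Conversely, given a model, she traces the play along a path in it. At her own vertices she follows any successor state. At the other vertices she follows a successor state that matches the move of Player~2. The path satisfies $\Psi$, so she wins.\qed
\end{proof}

\section{Discussion and Future Work}

All four upper bounds are instances of Lemma~\ref{lem:games}. Model-checking applies it to the given structure, and satisfiability applies it to an arena with one position. The proof also shows that the \ptime and \exptime bounds hold for every fragment of \ratlstar of bounded width.

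We have not optimized exponents. For \ratl model-checking alone, the argument of~\cite{MNZ} is already elementary and gives a much better polynomial. The gain there is only that no separate case analysis is needed. For the other three upper bounds, the decision procedures for \atlstar and the alternating $\mu$-calculus drop out altogether.

The absence of until and release matters in equation~\eqref{eq:tail}, since the value of an until formula need not be determined by a bounded window and the set of recurring windows. It would be useful to have an equally direct replacement for Lemma~\ref{lem:automaton} that covers these operators.

\end{document}
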